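\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Cpb}{\overline{\mathbb{C}}_+}

\title{Boundary output feedback stabilization of a cascade of an unknown number of identical heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a cascade of identical heat equations coupled at the boundary, with one boundary input at one end of the chain and one scalar measurement at the other. We ask whether a finite-dimensional linear time-invariant controller can impose a prescribed decay rate, faster than that of the open loop, without knowing the number of equations. The numbers handled by one controller always form a finite set of integers of the same parity. For a measurement that is minimum phase at the prescribed rate, we prove that the least dimension of a controller handling the $M\ge2$ numbers $N_-,N_-+2,\dots,N_+$, with $N_-\ge2$, is $N_-^2N_+^{3^{M-2}}$, up to a factor $C^{3^M}(\log N_+)^3$. In particular it is doubly exponential in $M$. If the measurement has a zero slower than the prescribed rate, then for large $N$ no such controller handles $N-2$, $N$ and $N+2$. The lower bounds rest on Landau's theorem, and the upper bound on an explicit holomorphic design.
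\end{abstract}

\section{Introduction}

Cascades of partial differential equations (PDEs) can often be stabilized from one of their ends. Two heat equations are treated in \cite{WSL,TWK}, and cascades involving a wave equation in \cite{LPTwave,DLM}. Lhachemi, Prieur and Tr\'elat \cite{LPT} dealt with any number $N$ of heat equations. They proved that, under a modal observability condition, one boundary input, one scalar measurement and a finite-dimensional controller achieve any decay rate. Their design is observer-based, like those of \cite{Sakawa,KF,LP,GM}, which give sufficient conditions on the dimension of the observer. It contains a reduced model of every equation, so it requires the value of $N$.

Removing this requirement is a problem of simultaneous stabilization. For two rational plants, solvability is decided by signs on the real axis \cite{YBL,VV}. For three plants this is no longer true \cite{BGMR}, and a cross-ratio links the problem to holomorphic functions that omit values \cite{Blondel,Eremenko}. Finitely many minimum phase rational plants whose high-frequency gains have the same sign can always be stabilized together \cite{BW}. Less is known about the dimension of the controller. It cannot be bounded in terms of the degrees of the plants \cite{Ghosh,SS}. For the Belgian chocolate problem, both the threshold \cite{JWY} and its dependence on the dimension \cite{WD} have recently been determined. We know of no such result for PDE cascades of unknown size.

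This paper determines how far the controller of \cite{LPT} can be made independent of $N$ when the equations are identical. The plant is
\begin{subequations}\label{eq:plant}
\begin{align}
& y^j_t=y^j_{xx}+ay^j,\quad y^j_x(t,1)=0, && 1\le j\le N,\\
& y^j_x(t,0)=y^{j+1}(t,1), && 1\le j\le N-1,\\
& y^N_x(t,0)=u(t),\quad z(t)=\int_{[0,1]}y^1(t,x)\,\mathrm d\mu(x),
\end{align}
\end{subequations}
on $0<x<1$. Here $a\in\mathbb R$, and $\mu$ is a finite real measure, which covers distributed and pointwise measurements of $y^1$. We call $N$ the \emph{length} of the cascade. A \emph{controller} of dimension $n\ge1$ is any real linear time-invariant system
\begin{equation}\label{eq:ctrl}
\dot X_c=A_cX_c+B_cz,\qquad u=C_cX_c+D_cz,\qquad X_c\in\mathbb R^n .
\end{equation}
We fix a rate $\delta\ge0$ with $b:=a+\delta>0$, so that feedback is needed. The controller \emph{stabilizes the length $N$} if the closed-loop semigroup on $L^2(0,1)^N\times\mathbb R^n$ has norm $\mathrm O(e^{-\delta t})$. No uniformity in $N$ is required.

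We first observe that the lengths stabilized by one controller are finitely many and have the same parity (Theorem~\ref{thm:parity}). It is therefore natural to consider the $M$ lengths
\begin{equation}\label{eq:set}
N_-,\ N_-+2,\ \dots,\ N_+=N_-+2(M-1),\qquad N_-\ge2,\quad M\ge2,
\end{equation}
and the least dimension $n_*$ of a controller that stabilizes all of them. Suppose that the measurement is minimum phase at the rate $\delta$ (Assumption~\ref{as:mp}). For $z=y^1(t,\xi)$ this means $(1-\xi)\sqrt b<\pi/2$, which always holds for $\xi=1$. Our main result (Theorems~\ref{thm:lower} and~\ref{thm:upper}) is
\begin{equation}\label{eq:main}
\frac{C^{-3^M}}{(\log N_+)^{3}}\ \le\ \frac{n_*}{N_-^2\,N_+^{3^{M-2}}}\ \le\ C^{3^M}\log N_+ ,
\end{equation}
where $C$ depends only on $b$ and $\mu$. A known length $N$ needs only dimension $\mathrm O(N)$ (Remark~\ref{rem:known}). By \eqref{eq:main}, two, three, four and five consecutive candidates of one parity need $N^3$, $N^5$, $N^{11}$ and $N^{29}$, up to logarithmic factors. For the lengths $2,4,\dots,2M$ one gets $\log n_*=3^{M-2}(\log M+\mathrm O(1))$. On the other side of the threshold, $(1-\xi)\sqrt b>\pi/2$, no controller stabilizes $N-2$, $N$ and $N+2$ once $N$ is large (Theorem~\ref{thm:nmp}).

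The number $3$ has the following origin. Along the real frequency axis, the gain of the controller starts above the inverse gains of the plants and ends below all of them. Landau's theorem forces the frequency to be cubed each time that an intermediate plant is passed. Our construction shows that cubing is also enough.

Section~\ref{sec:lower} contains the obstructions and the lower bound. The controller is built in Section~\ref{sec:upper}. Section~\ref{sec:conc} lists what is left open.

\section{Obstructions and lower bound}\label{sec:lower}

We write $\Cp=\{\Re s>0\}$. Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $b$ and $\mu$ and may change from line to line. A holomorphic function is \emph{real} if it commutes with conjugation.

\subsection{Spectral properties}

With $r^2=s-b$, define the real entire functions
\[
d(s)=r\sinh r,\qquad m(s)=\int_{[0,1]}\cosh(r(1-x))\,\mathrm d\mu(x).
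\]
They have order at most $1/2$. The zeros of $d$ are the points $b-k^2\pi^2$, $k\ge0$, and they are simple. Given a controller, set $q(s)=\det((s-\delta)I-A_c)$ and write its transfer function at $s-\delta$ as $p(s)/q(s)$, with $\deg p\le n$.

\begin{lem}\label{lem:spec}
Let $\chi_N=qd^N-(-1)^Npm$. If the controller stabilizes the length $N$, then $\chi_N$ has no zero in $\Cp$. If $\chi_N$ has no zero in $\Cpb$, then the controller stabilizes the length $N$.
\end{lem}

\begin{proof}
The closed loop is associated with a sesquilinear form on $H^1(0,1)^N\times\mathbb C^n$. This form is the sum of the Dirichlet integrals and of terms that are bounded for the norm of $C([0,1])^N\times\mathbb C^n$. Since $\|y\|_\infty^2\le C\|y\|_{L^2}\|y\|_{H^1}$, it is coercive after a shift. The closed loop thus generates an analytic semigroup and has compact resolvent. Its growth bound is the largest real part of an eigenvalue.

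An eigenvector for $s-\delta$ has components $y^j=c_j\cosh(r(1-x))$, so that $y^j(1)=c_j$ and $y^j_x(0)=-dc_j$. Hence $c_j=(-d)^{j-1}c_1$, $u=(-d)^Nc_1$ and $z=mc_1$. The remaining equations are
\[
((s-\delta)I-A_c)X_c=B_cmc_1,\qquad ((-d)^N-D_cm)c_1=C_cX_c ,
\]
and their determinant is $q(-d)^N-pm=(-1)^N\chi_N$.
\end{proof}

For large $s$ with $|\arg s|\le5\pi/6$, the real branch $\ell=\log d$ satisfies $\ell=\sqrt s+\frac12\log s-\log2+\mathrm o(1)$. Also, $|\sinh r|\ge c\,e^{|\Re r|}$ on the circles $|s|=(k+\frac12)^2\pi^2$ for large $k$. We fix a large radius $s_0>b+2$ of this form and set $\mathcal W=\{|s|\ge s_0,\ |\arg s|\le5\pi/6\}$. Then
\begin{subequations}\label{eq:ell}
\begin{align}
&|d|\ge100 &&\text{on }\mathcal W\cup\{|s|=s_0\},\\
&\tfrac14|s|^{1/2}\le\Re\ell\le|\ell|\le2|s|^{1/2},\quad |\ell'|\le|s|^{-1/2} &&\text{on }\mathcal W,\\
&|m|\le C|s|^{-1/2}|d| &&\text{on }\mathcal W,\\
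&|\arg\ell|\le\pi/4 &&\text{on }\mathcal W\cap\Cpb .
\end{align}
\end{subequations}
In particular,
\begin{equation}\label{eq:decay}
|m/d^N|\le Ce^{-N|s|^{1/2}/8}\quad\text{on }\mathcal W,\text{ for all }N\ge2 .
\end{equation}

\begin{thm}\label{thm:parity}
The lengths stabilized by one controller are finitely many and have the same parity.
\end{thm}

\begin{proof}
Since $q$ is monic, $\chi_N(x)>0$ for large real $x$. If $N$ is stabilized, it follows that $\chi_N(b)=-(-1)^Np(b)m(b)>0$, which fixes the parity.

Suppose that infinitely many $N$ are stabilized. The corresponding functions $N^{-1}\log|\chi_N|$ are harmonic in $\Cp$ and locally uniformly bounded above, and they tend to $0$ near $b$. By Harnack's inequality, a subsequence converges locally uniformly to a harmonic function, which must vanish identically. But the limit is $\log d(x)>0$ at large real $x$.
\end{proof}

The parity condition is a sign obstruction of the kind found in \cite{YBL}. An analogue of the finiteness statement, for strings with one controller per agent, is in \cite{PY}. From now on all lengths have the same parity. We absorb the sign $-(-1)^N$ into $p$ and write
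\[
\chi_N=qd^N+pm=q\,(d^N+f),\qquad f=pm/q .
\]
On the real axis, $|f|$ is continuous with values in $[0,\infty]$, and $f/d\to0$ at $+\infty$.

\subsection{Three consecutive lengths}

We use the following form of Landau's theorem \cite{Hempel,Jenkins}: if $h$ is holomorphic in the unit disc and omits $0$ and $1$, then $|h'(0)|\le2|h(0)|\,(5+|\log|h(0)||)$. Thus, if $h$ is holomorphic and omits $0$ and $1$ in a domain $\Omega$, and $H=5+|\log|h||$, then
\begin{equation}\label{eq:landau}
|h'/h|\le 2H/\operatorname{dist}(s,\partial\Omega).
\end{equation}
If $\Omega$ contains the half-plane $\Re s>s_0$, mapping the disc onto it gives $|h'/h|\le H/(\Re s-s_0)$. By integration,
\begin{equation}\label{eq:schottky}
H(x')\le2\max(x/x',\,x'/x)\,H(x)\qquad\text{for real }x,x'\ge2s_0 .
\end{equation}

If the lengths $N$ and $N+2$ are stabilized, we define $U_N=\log(\chi_{N+2}/\chi_N)$ in $\Cp$, with $U_N(b)=0$. This function is real, and it vanishes to order at least $N$ at $b$, because
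\begin{equation}\label{eq:U}
e^{U_N}-1=(d^2-1)\,qd^N/\chi_N .
\end{equation}
If $N-2$ is also stabilized, we form the cross-ratio, as in \cite{Blondel,Eremenko}. Since $\chi_{N+2}+d^2\chi_{N-2}=(1+d^2)\chi_N$, it reads
\begin{equation}\label{eq:cross}
\lambda_N=-d^2\,\frac{\chi_{N-2}}{\chi_{N+2}},\qquad 1-\lambda_N=(1+d^2)e^{-U_N}.
\end{equation}
Let $Z$ be the set of zeros of $d\,(d^4-1)$ in $\Cp$. It is a finite subset of $\{|s|<s_0\}$ and does not depend on $N$. Both functions in \eqref{eq:cross} omit $0$ and $1$ in $\Omega=\Cp\setminus Z$.

\begin{lem}\label{lem:start}
Let $\eta\in(0,b)$ be such that the line $\Re s=\eta$ misses $Z$, and let $\mathbb D_x=\{|s-x|\le x-\eta\}$. There are $x_0\ge2s_0$ and $c_0,C>0$, which may depend on $\eta$, with the following property. If a controller stabilizes $N-2$, $N$ and $N+2$, and if $x_0\le x\le c_0N$, then $\partial\mathbb D_x$ misses $Z$, and
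\[
|U_N(s)|\le C\sqrt x\,(x/|s|)^{10}\quad\text{on }\mathbb D_x,\qquad |f(x)|>d(x)^{N+1}.
\]
\end{lem}

\begin{proof}
Set $h=1-\lambda_N$, $H=5+|\log|h||$, $H_*=H(x)+\sqrt x$ and $\Delta=\operatorname{dist}(\cdot,\partial\Omega)$. Note that $\Delta(\zeta)\ge\frac12\Re\zeta$ for $\zeta\in\Cp$ with $|\zeta|\ge2s_0$.

Let $s\in\partial\mathbb D_x$, so that $\eta\le|s|\le2x$ and $\Re s\ge|s|^2/(2x)$. If $|s|\ge2s_0$, join $x$ to $|s|$ along the real axis, and $|s|$ to $s$ along an arc centered at $0$. On this path,
\[
\int\frac{|\mathrm d\zeta|}{\Delta(\zeta)}\le2\Big|\log\frac x{|s|}\Big|+2\log\frac{2|s|}{\Re s}\le C+4\log\frac x{|s|}.
\]
Moreover $1/\Delta(s)\le Cx/|s|^2$. For large $x_0$, the part of $\partial\mathbb D_x$ in $\{|s|\le2s_0\}$ has bounded length and stays close to the line $\Re s=\eta$, so $\Delta\ge c$ on it. Continuing the path along this part gives the same two bounds for all $s\in\partial\mathbb D_x$.

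By \eqref{eq:landau}, we get $H(s)\le CH(x)(x/|s|)^8$ and then $|h'/h|\le CH(x)x^9/|s|^{10}$ on $\partial\mathbb D_x$. There we also have $|2dd'/(1+d^2)|\le C|s|^{-1/2}$. Hence $|s^{10}U_N'(s)|\le CH_*x^9$ on $\partial\mathbb D_x$, and in $\mathbb D_x$ by the maximum principle. By \eqref{eq:cross},
\begin{equation}\label{eq:Hstar}
|U_N(x)|\le CH_*,\qquad H_*\le|U_N(x)|+C\sqrt x .
\end{equation}
On the segment from $x$ to $s\in\mathbb D_x$ the modulus is at least $|s|/3$. Integrating along it gives $|s^{10}U_N(s)|\le CH_*x^{10}$ in $\mathbb D_x$. The Schwarz lemma, applied with the zero of order $N$ at $b$, yields
\[
|U_N(x)|\le CH_*\Big(\frac{x-b}{x-\eta}\Big)^N\le CH_*e^{-(b-\eta)/c_0}.
\]
For small $c_0$, this and \eqref{eq:Hstar} imply $H_*\le C\sqrt x$ and $|U_N(x)|\le\ell(x)/2$. The bound on $\mathbb D_x$ follows. Finally, if $|f|\le d^{N+1}$ at $x$, then $e^{U_N}=|f+d^{N+2}|/|f+d^N|\ge d/2>e^{\ell/2}$ at $x$, a contradiction.
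\end{proof}

\begin{lem}\label{lem:cube}
Assume that a controller stabilizes $N-2$, $N$ and $N+2$. Let $2s_0\le x<x'$ be such that $|f(x)|=d(x)^{N+1}$ and $|f(x')|=d(x')^{N-1}$. Then $x'\ge cx^3$.
\end{lem}

\begin{proof}
Set $H=5+|\log|\lambda_N||$. At real points beyond $2s_0$ where $d^{N-1}\le|f|\le d^{N+1}$, the number $|\lambda_N|=d^2|f+d^{N-2}|/|f+d^{N+2}|$ is within a factor $2$ of $|f|/d^N$. Thus $H(x)\ge\sqrt x/4$ and $H(x')\ge\sqrt{x'}/4$. Choose $\omega\in(x,x')$ with $|f(\omega)|=d(\omega)^N$, so that $H(\omega)\le6$. Then \eqref{eq:schottky} gives $\sqrt x\le C\omega/x$ and $\sqrt{x'}\le Cx'/\omega$. The product of these inequalities is $x^{3/2}\le C\sqrt{x'}$.
\end{proof}

\subsection{Dimension of the controller}

In this subsection the measurement is minimum phase, in the following sense.

\begin{assum}\label{as:mp}
The function $m$ has no zero in $\Cpb$.
\end{assum}

By Hadamard's theorem, $m(s)=m(0)\prod_\zeta(1-s/\zeta)$ with $\Re\zeta<0$. Hence $|m(x)|\ge|m(0)|$ for $x\ge0$. The next lemma converts a frequency into a dimension.

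\begin{lem}\label{lem:end}
Under Assumption~\ref{as:mp}, let a controller of dimension $n$ stabilize $N\ge2$ and $N+2$. Let $\sigma$ be the least number in $[2s_0,\infty)$ such that $|f|\le d^N/2$ on $[\sigma,\infty)$, and set $\mathcal L=\log(n+N+\sigma)$. Then $N\le C\sigma\mathcal L$. If $\sigma>2s_0$, then also $N^2\sigma\le Cn\mathcal L^2$.
\end{lem}

\begin{proof}
Set $L=f/d^N$ and $q_*=\max_{[\sigma,2\sigma]}|q|$. Recall Bernstein's inequality: a polynomial $P$ of degree at most $n$ satisfies
\begin{equation}\label{eq:bern}
|P(s)|\le\big(C(1+|s|/\sigma)\big)^n\max_{[\sigma,2\sigma]}|P|,\qquad s\in\mathbb C .
\end{equation}

\emph{Step 1: a polynomial bound.} Let $j\in\{N,N+2\}$ and $\Phi=\chi_j'/\chi_j$. By Hadamard's theorem, $\Phi=\sum_\zeta(s-\zeta)^{-1}$ with $\Re\zeta\le0$, so $\Re\Phi\ge0$ in $\Cp$. On $[\sigma,\infty)$ we have $\frac12\le\chi_j/(qd^j)\le\frac32$. Compare $\chi_j(3\sigma)$ with the value of $\chi_j$ at a point of $[\sigma,2\sigma]$ where $|q|=q_*$. By \eqref{eq:bern}, this gives $\int_{2\sigma}^{3\sigma}\Phi\le C(n+N\sqrt\sigma)$. So $\Phi(x_1)\le C(n+N)$ for some $x_1\in[2\sigma,3\sigma]$. By the Schwarz lemma,
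\[
|\Phi(s)|\le\Phi(x_1)\frac{(|s|+x_1)^2}{x_1\Re s}.
\]
Integrating from $b$, we obtain
\begin{equation}\label{eq:poly}
|U_N(s)|\le e^{C\mathcal L}|s|^3\qquad\text{for }\Re s\ge b/2 .
\end{equation}
The Blaschke factor of this half-plane at $b$ is $(s-b)/s$. Hence $|U_N(\sigma)|\le e^{C\mathcal L}\sigma^3(1-b/\sigma)^N$. Since $e^{U_N(\sigma)}\ge d(\sigma)^2/3>e$, the first claim follows.

\emph{Step 2: the loop gain is small on many arcs.} Let $T\ge4\sigma$. For each root $\zeta$ of $q$, set $t_\zeta=|\zeta-s_0|$. The function $t\mapsto\log((2T+t_\zeta)/|t-t_\zeta|)$ is nonnegative on $[T,2T]$, and its mean is bounded by an absolute constant. By Markov's inequality, there is a set $E\subset[T,2T]$ of measure at least $T/2$ such that
\[
|q(s)|\ge\prod_\zeta|t-t_\zeta|\ge e^{-Cn}\prod_\zeta(2T+t_\zeta)\ge e^{-Cn}q_*\qquad\text{if }|s-s_0|=t\in E .
\]
On $[\sigma,2\sigma]$ we have $|p|\le|q|d^N/|m|\le q_*e^{CN\sqrt\sigma}$. By \eqref{eq:decay} and \eqref{eq:bern}, on the arcs $\{|s-s_0|\in E,\ \Re s\ge s_0\}$,
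\[
\log|L|\le Cn\log T+CN\sqrt\sigma-N\sqrt T/8 .
\]
Choose $\sqrt T=C_0(\sqrt\sigma+n\mathcal L/N)$. Then $\log T\le C(1+\log C_0)\mathcal L$. For a large constant $C_0$, we conclude that $|L|\le e^{-N\sqrt T/16}\le\frac12$ on these arcs.

\emph{Step 3: harmonic measure.} In $\Re s\ge s_0$, set $V=U_N-2\ell$, so that $e^V=(1+L/d^2)/(1+L)$. The function $V$ is real, and each arc meets the real axis. Therefore $|V|\le4|L|$ on the arcs. The endpoints $s_0+\mathrm it$, $t\in E$, have harmonic measure at least $c\sigma/T$ seen from $\sigma$. By \eqref{eq:poly} and the two-constants theorem applied to $V/s^3$,
\[
\log|V(\sigma)|\le C\mathcal L-cN\sigma/\sqrt T .
\]
If $\sigma>2s_0$, then $L(\sigma)=\pm\frac12$, so $|V(\sigma)|\ge\frac13$. Thus $N\sigma\le C\mathcal L\sqrt T$, that is, $N^2\sigma\le C\mathcal LN\sqrt\sigma+Cn\mathcal L^2$. Young's inequality gives the second claim.
\end{proof}

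\begin{thm}\label{thm:lower}
Under Assumption~\ref{as:mp}, every controller that stabilizes the lengths \eqref{eq:set} has dimension
\[
n\ge C^{-3^M}N_-^2\,N_+^{3^{M-2}}/(\log N_+)^3 .
\]
\end{thm}

\begin{proof}
Only finitely many pairs $(N_-,M)$ have $N_+$ below a given bound, so we may assume that $N_+$ is large. Apply Lemma~\ref{lem:end} with $N=N_-$. If $\sigma>2s_0$, its second claim gives $e^{\mathcal L}\le Cn\mathcal L^2$, hence $\mathcal L\le C\log(n+1)$.

Let $M=2$. If $\sigma=2s_0$, the first claim shows that $n$ is exponentially large in $N_-$, and we are done. Otherwise the two claims give $N_-^3\le Cn\log^3(n+1)$.

Let $M\ge3$. Lemma~\ref{lem:start}, with $N=N_+-2$ and a fixed $\eta$, gives $|f|>d^{N_+-1}$ at the point $c_0(N_+-2)$. Since $f/d\to0$, there are points $c_0(N_+-2)<\sigma_1<\dots<\sigma_{M-1}$ with $|f(\sigma_k)|=d(\sigma_k)^{N_+-2k+1}$. Lemma~\ref{lem:cube}, with $N=N_+-2k$, gives $\sigma_{k+1}\ge c\sigma_k^3$ for $1\le k\le M-2$. At $\sigma_{M-1}$ we have $|f|=d^{N_-+1}$, so
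\begin{equation}\label{eq:band}
\sigma\ge\sigma_{M-1}\ge(cN_+)^{3^{M-2}},\qquad\sigma>2s_0 .
\end{equation}

In both cases we have obtained $n\log^3(n+1)\ge\nu$, where $\nu=N_-^2(cN_+)^{3^{M-2}}\ge1$. Therefore $n\ge\nu/\log^3(\nu+2)$, and $\log(\nu+2)\le C3^M\log N_+$.
\end{proof}

\begin{rem}
For the length $N_-$, the transfer function from measurement noise to $u$ is $\pm pd^{N_-}/\chi_{N_-}$. For $M\ge3$ and large $N_+$, its modulus at $\sigma_{M-1}$ is at least $c\exp(N_-\sqrt{\sigma_{M-1}}/8)$, by \eqref{eq:decay}. In view of \eqref{eq:band}, the noise gain is at least triply exponential in $M$, whatever the dimension.
\end{rem}

\subsection{Extension to nonminimum phase measurements}

\begin{thm}\label{thm:nmp}
Assume that $m$ has a zero in $\Cp$. Then, for all large $N$, no controller stabilizes the three lengths $N-2$, $N$ and $N+2$.
\end{thm}

\begin{proof}
Let $\zeta_0$ be such a zero. In Lemma~\ref{lem:start}, fix $\eta<\Re\zeta_0$, and then $x\ge x_0$ so large that $\zeta_0$ is interior to $\mathbb D_x$. Let $N\ge x/c_0$, and suppose that a controller stabilizes the three lengths. The function $W=qd^N/\chi_N$ is holomorphic in $\Cp$. By \eqref{eq:U} and Lemma~\ref{lem:start}, it is bounded on $\partial\mathbb D_x$, independently of $N$ and of the controller. It vanishes to order $N$ at $b$, so the Schwarz lemma gives $|W(\zeta_0)|\le C\theta^N$ with a fixed $\theta<1$. But $W(\zeta_0)=1$, because $m(\zeta_0)=0$. Hence $N$ is bounded.
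\end{proof}

\begin{rem}
For $z=y^1(t,\xi)$ we have $m=\cosh((1-\xi)r)$. If $\xi=1$, there is no zero. If $\xi<1$, the zeros are real and the largest is $b-\pi^2/(4(1-\xi)^2)$. So Assumption~\ref{as:mp} holds if $(1-\xi)\sqrt b<\pi/2$, and Theorem~\ref{thm:nmp} applies if $(1-\xi)\sqrt b>\pi/2$. In the second case, each single length can still be stabilized when $\xi$ is irrational, by \cite[Theorem~5]{LPT}.
\end{rem}

\section{A controller of nearly minimal dimension}\label{sec:upper}

Assumption~\ref{as:mp} holds throughout this section. We first solve the problem with holomorphic functions, and then approximate them by rational ones.

\subsection{Approximate inversion of the plant}

\begin{lem}\label{lem:filter}
Let $T\ge N\ge2$. There are $\epsilon\in[c/\log T,1/20]$ and a real proper rational function $F$ of degree at most $CN^2T\log T$ such that $\rho=Fm/d^N$ is holomorphic near
\[
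\Sigma=\{|s|\le T\}\cup\{\Re s\ge-\epsilon|s|\}
\]
and satisfies $|\rho|\le2$ and $|\rho-1|\le|s|/T$ on $\Sigma$.
\end{lem}

\begin{proof}
Let $\kappa$ be an integer with $\kappa^2\ge s_0$. Write $d=d_0d_1$ and $m=m_0m_1$, where
\[
d_1=\prod_{k>\kappa}\Big(1+\frac s{k^2\pi^2-b}\Big),\qquad m_1=\prod_{m(\zeta)=0,\ |\zeta|>\kappa^2}\Big(1-\frac s\zeta\Big),
\]
and set $\rho_0=m_1/d_1^N$. By Jensen's formula, $m$ has at most $C\sqrt t$ zeros in $|s|\le t$ for $t\ge1$. Thus $d_0$ and $m_0$ are polynomials of degrees $\kappa+1$ and at most $C\kappa$, and the reciprocal moduli of the zeros and poles of $\rho_0$ sum to at most $CN/\kappa$.

We claim that, for some constant $C_1\ge2$ and for $|\arg s|\le2\pi/3$,
\begin{equation}\label{eq:rho0}
\log|\rho_0(s)|\le C_1N|s|/\kappa,\qquad\text{and}\qquad|\rho_0(s)|\le1\ \text{ if }|s|\ge C_1\kappa^2 .
\end{equation}
The first bound follows from $|1+s/t|^2\ge e^{-|s|/t}$, valid for $t>0$ in this sector. For the second, let $|s|=\theta\kappa^2$ with $\theta\ge2$. Then $|m_0(s)|\ge|m(0)|$. On the circle of radius $\kappa^2/2$ we have $|d_0|=|d/d_1|\le e^{C\kappa}$, so $|d_0(s)|\le e^{C\kappa}(2\theta)^{\kappa+1}$. By \eqref{eq:decay}, $\log|\rho_0(s)|\le N\kappa(C\log\theta-\sqrt\theta/8)$, which is negative for large $\theta$.

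Now set
\[
\alpha=10C_1N/\kappa,\quad J=\lceil C_1\alpha\kappa^2\rceil,\quad\epsilon=\frac1{20(1+\log J)},\quad\gamma(s)=\prod_{j=1}^J\Big(1+\frac{\alpha s}j\Big)^{-1},
\]
and $F=\gamma d_0^N/m_0$. Then $F$ is proper, has degree at most $CN\kappa$, and $\rho=\gamma\rho_0$. Let $\Re s\ge-\epsilon|s|$ and $t=\alpha|s|$. We have $|1+\alpha s/j|^2\ge1-2\epsilon t/j+t^2/j^2$. This is at least $1.9$ if $j\le t$, and at least $e^{-4\epsilon t/j}$ if $j>t$. Hence $|\gamma|\le1$ for $t\ge J$, while for $t\le J$,
\[
\log|\gamma|\le-\tfrac15(t-1)+2\epsilon t(1+\log J)=\tfrac15-C_1N|s|/\kappa .
\]
With \eqref{eq:rho0}, this gives $|\rho|\le2$ in the sector $\Re s\ge-\epsilon|s|$.

Finally, take $\kappa=\lceil C_2NT\log T\rceil$ with a large constant $C_2$. The reciprocal moduli of the zeros and poles of $\rho$ sum to at most $CN(1+\log J)/\kappa\le1/(8T)$. Since $\rho(0)=1$, for $|s|\le3T$ we get $|\log\rho|\le|s|/(4T)$, hence $|\rho-1|\le|s|/T$. In the rest of the sector, $|\rho-1|\le3\le|s|/T$.
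\end{proof}

\subsection{Holomorphic design}

Let $\Gamma$ be a large number, to be fixed in terms of $b$ and $\mu$ only. In this subsection, $c$ and $C$ do not depend on $\Gamma$. Define
\begin{gather*}
R=\Gamma N_+,\qquad\tau_1=\sqrt{\Gamma R},\qquad\omega_k=\Gamma\tau_k^3,\qquad\tau_{k+1}=\Gamma\omega_k,\\
\tau=\tau_{M-1},\qquad T=\Gamma M\tau^2 .
\end{gather*}
The numbers $\tau_k^2$ play the role of the points $\sigma_k$ in the proof of Theorem~\ref{thm:lower}. We have
\begin{equation}\label{eq:tau}
\Gamma\tau=\big(\Gamma^2\sqrt{N_+}\big)^{3^{M-2}},\qquad M\sqrt R\le M\tau_1\le2\tau .
\end{equation}
Let $F$, $\rho$, $\epsilon$ be given by Lemma~\ref{lem:filter} for $N=N_-$ and this $T$. With $\varphi(t)=\max(1,\epsilon(t-R))$, set
\[
\mathcal S=\{\Re s\ge-\varphi(|\Im s|)\},\qquad\mathcal S_0=\mathcal S\cup\{|s|\le s_0\}.
\]
For large $\Gamma$, we have $\mathcal S_0\subset\Sigma$, and $|\rho-1|\le\frac12$ for $|s|\le2R$. The points of $\mathcal S_0$ with $|s|>s_0$ satisfy $|\arg s|\le2\pi/3$.

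On $\mathcal W$ we write $v=|\ell|$, which is comparable to $|s|^{1/2}$. For $1\le k\le M-1$, we split $2\ell=A_k+B_k$ with
\[
A_k=\frac{2\ell}{(1+\ell/\tau_k)^3},\qquad B_k=\frac{2\ell^2}{\tau_k}\sum_{j=1}^3\frac1{(1+\ell/\tau_k)^j}.
\]
Since $\Re\ell>0$,
\begin{equation}\label{eq:ABabs}
|A_k|\le2\min(v,\tau_k^3/v^2),\qquad|B_k|\le6v^2/\tau_k\qquad\text{on }\mathcal W .
\end{equation}
On $\mathcal W\cap\Cpb$, the number $t=\ell/\tau_k$ satisfies $|\arg t|\le\pi/4$. Hence $\Re(t^i\bar t^j)\ge0$ if $|i-j|\le2$, and $\Re(t^i\bar t^j)\ge|t|^{i+j}/\sqrt2$ if $|i-j|\le1$. Writing $(1+t)^{-j}=(1+\bar t)^j/|1+t|^{2j}$ and expanding the numerators, we get
\begin{equation}\label{eq:ABre}
\Re A_k\ge c\min(v,\tau_k^4/v^3),\qquad\Re B_k\ge c\min(v,v^3/\tau_k^2)\qquad\text{on }\mathcal W\cap\Cpb .
\end{equation}

We also need a bounded correction, which will provide a uniform margin:
\[
g_k=\frac{s-\omega_k}{s+\omega_k},\qquad G=\sum_{k=1}^{M-2}g_k\,\frac s{s+\tau_k^2}\,\frac{\tau_{k+1}^2}{s+\tau_{k+1}^2}.
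\]
On $\mathcal W$, the $k$th term is at most $C\min(1,|s|/\tau_k^2,\tau_{k+1}^2/|s|)$ in modulus. As $\tau_{k+1}\ge2\tau_k$, summation gives, on $\mathcal W$ and for $1\le k\le M-2$,
\begin{equation}\label{eq:G}
|G|\le C\min\Big(1,\frac{v^2}{\tau_1^2},\frac{\tau^2}{v^2}\Big),\qquad|G-g_k|\le C\min\Big(1,\frac{\tau_k^2}{v^2}+\frac{v^2}{\tau_{k+1}^2}\Big).
\end{equation}
Define
\begin{equation}\label{eq:Psi0}
Y_0=\sum_{k=1}^{M-1}A_k-G,\qquad\Psi_0=2(M-1)\ell-\rho Y_0=\sum_{k=1}^{M-1}B_k+G+(1-\rho)Y_0 .
\end{equation}
By \eqref{eq:ABabs}, \eqref{eq:G} and the choice of $T$, on $\mathcal W\cap\Sigma$ we have
\begin{equation}\label{eq:Y0}
|Y_0|\le C\min(Mv,\tau,\tau^3/v^2),\qquad|(1-\rho)Y_0|\le C\Gamma^{-1}\min(v,v^3/\tau^2).
\end{equation}

The next lemma extends $\Psi_0$ to low frequencies, with prescribed zeros. It uses the classical splitting of a Cauchy integral due to Cousin.

\begin{lem}\label{lem:glue}
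For large $\Gamma$, there is a real function $\Psi$, holomorphic near $\mathcal S_0$ and divisible there by $d^{N_+}-d^{N_-}$, such that, for $s\in\mathcal S_0$,
\begin{align*}
&|\Psi|\le C\sqrt{|s|/\Gamma}&&\text{if }|s|\le R,\\
&\Psi=\Psi_0+\rho Y_1,\quad|Y_1|\le C\Gamma^{-1/2}R^{5/2}/|s|^2&&\text{if }|s|\ge R,
\end{align*}
where $Y_1$ is holomorphic near $\mathcal S_0\cap\{|s|\ge R\}$.
\end{lem}

\begin{proof}
The zeros of $d^{N_+}-d^{N_-}$ in $\mathcal S_0$ lie in $|s|<s_0$. By Rouch\'e's theorem there are at most $CN_+$ of them, counted with multiplicity. Let $\beta_0$ be the product of the factors $(s-\zeta)/(s+3s_0)$ over these zeros. For $\Re s\ge-s_0$,
\[
|s-\zeta||s-\bar\zeta|\le|s|^2+2s_0|\Re s|+s_0^2\le|s+3s_0|^2,
\]
so $|\beta_0|\le1$. For $|s|\ge R/2$ we have $|\log|\beta_0||\le CN_+/|s|\le C/\Gamma$. These two regions cover $\mathcal S_0$. Set
\[
\beta=\frac{Rs}{(s+R)^2}\,\beta_0,\qquad\mathcal R=\{R/2\le|s|\le2R,\ |\arg s|\le5\pi/6\}.
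\]
Then $|\beta|\le C\min(|s|/R,R/|s|)$ on $\mathcal S_0$, and $|\beta|\ge c$ on $\mathcal R$. By \eqref{eq:ABabs} and \eqref{eq:G}--\eqref{eq:Y0}, the function $\phi=\Psi_0/(\rho\beta)$ satisfies $|\phi|\le CR/\tau_1=C\sqrt{R/\Gamma}$ on $\mathcal R$.

Let $\gamma_+$ and $\gamma_-$ be the parts of $\partial\mathcal R$ in $|s|\ge R$ and $|s|\le R$, both run from $Re^{-5\pi\mathrm i/6}$ to $Re^{5\pi\mathrm i/6}$. Set
\[
\phi_\pm(s)=\frac1{2\pi\mathrm i}\int_{\gamma_\pm}\frac{\phi(\zeta)}{\zeta-s}\,\mathrm d\zeta .
\]
By Cauchy's formula, $\phi_+-\phi_-=\phi$ inside $\mathcal R$. Hence the formulas $\Psi=\rho\beta\phi_+$ for $|s|\le R$ and $\Psi=\Psi_0+\rho\beta\phi_-$ for $|s|\ge R$ define one real holomorphic function, with the required zeros. A point $s\in\mathcal S_0$ is at distance at least $cR$ from $\gamma_+$ if $|s|\le R$, and at least $c|s|$ from $\gamma_-$ if $|s|\ge R$. The estimates follow, with $Y_1=\beta\phi_-$.
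\end{proof}

Set $D=d^{2(M-1)}$ and
\[
X=\frac{e^\Psi-1}{D-1},\qquad\Xi_k=1-X+d^{2(M-1-k)}X,\qquad0\le k\le M-1 .
\]
The function $X$ is holomorphic near $\mathcal S_0$ and divisible by $d^{N_-}$. The function $\Xi_k$ is our model for the characteristic function of the length $N_+-2k$. For $s\in\mathcal S_0$ with $|s|\ge R$, setting $Y=Y_0-Y_1$, we have
\begin{equation}\label{eq:Y}
e^\Psi=De^{-\rho Y},\qquad|Y|\le C\min(\tau,\tau^3/|s|).
\end{equation}

\begin{lem}\label{lem:margin}
For large $\Gamma$ and $0\le k\le M-1$,
\[
|\Xi_k|\ge e^{-C\tau}\big(1+|d|^{2(M-1-k)}\big)\qquad\text{on }\Cpb .
\]
\end{lem}

\begin{proof}
For $|s|\le R$, the last factor is at most $e^{CM\sqrt R}\le e^{C\tau}$, by \eqref{eq:tau}. Since $\Xi_{M-1}=1$ and $\Xi_0=e^\Psi$, the cases $k=M-1$ and $k=0$ follow from Lemma~\ref{lem:glue} and \eqref{eq:Y}. Let $1\le k\le M-2$. Wherever $|d|\ge100$,
\begin{equation}\label{eq:Xi}
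\Xi_k=1+\vartheta\,(e^\Psi-1),\qquad\vartheta=\frac{d^{2(M-1-k)}-1}{D-1},\qquad|d^{2k}\vartheta-1|\le3|d|^{-2}.
\end{equation}

\emph{Low frequencies.} On the circle $|s|=s_0$ and on $\Cpb\cap\{s_0\le|s|\le R\}$, Lemma~\ref{lem:glue} and \eqref{eq:ell} give $|\Psi|\le\log|d|$ for large $\Gamma$. Then $|\Xi_k-1|\le2/|d|\le\frac12$. By the maximum principle, $|\Xi_k-1|\le\frac12$ also holds for $|s|\le s_0$.

\emph{High frequencies.} Let $s\in\Cpb$ with $|s|\ge R$. By \eqref{eq:Psi0},
\[
w:=\Psi-2k\ell=\mathcal B-\mathcal A+g_k+\mathcal E,
\]
where
\[
\mathcal A=\sum_{j\le k}A_j,\qquad\mathcal B=\sum_{j>k}B_j,\qquad\mathcal E=(G-g_k)+(1-\rho)Y_0+\rho Y_1 .
\]
Set $\mathfrak a=\min(v,\tau_k^4/v^3)$ and $\mathfrak b=\min(v,v^3/\tau_{k+1}^2)$. By \eqref{eq:ABre}, $\Re\mathcal A\ge c\mathfrak a$ and $\Re\mathcal B\ge c\mathfrak b$.

We estimate the three terms of $\mathcal E$. Lemma~\ref{lem:glue} gives $|\rho Y_1|\le C\Gamma^{-1/2}\mathfrak a$, because $R\le\min(|s|,\tau_k^2)$. By \eqref{eq:Y0}, $|(1-\rho)Y_0|\le C\Gamma^{-1}\mathfrak b$. For $G-g_k$ we use \eqref{eq:G}. If $v\le\tau_k$, then $\mathfrak a=v\ge\sqrt\Gamma/4$. If $v\ge\tau_{k+1}$, then $\mathfrak b=v\ge\Gamma$. In between,
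\[
\frac{\tau_k^2}{v^2}+\frac{v^2}{\tau_{k+1}^2}=\Big(\frac{\mathfrak a}{\tau_k}\Big)^{2/3}+\Big(\frac{\mathfrak b}{\tau_{k+1}}\Big)^{2/3}.
\]
In all three cases $|G-g_k|\le C\Gamma^{-1/2}(1+\mathfrak a+\mathfrak b)$. So, for large $\Gamma$,
\[
|\mathcal E|\le\tfrac1{10}(1+\Re\mathcal A+\Re\mathcal B).
\]
By \eqref{eq:ABabs}, we also have $|\mathcal A|\le C\omega_k/(\Gamma|s|)$ and $|\mathcal B|\le C|s|/(\Gamma\omega_k)$. This is where the relation $\tau_{k+1}=\Gamma^2\tau_k^3$ is used. For large $\Gamma$ there are three cases.
\begin{itemize}
\item If $|s|\le\omega_k/3$, then $|\mathcal B|\le\frac1{10}$ and $\Re g_k\le-\frac12$, so $\Re w\le-\frac14$.
\item If $|s|\ge3\omega_k$, then $|\mathcal A|\le\frac1{10}$ and $\Re g_k\ge\frac12$, so $\Re w\ge\frac14$.
\item Otherwise $|\mathcal A|,|\mathcal B|\le\frac1{10}$ and $|g_k|\le1$, so $|w|<\pi/2$.
\end{itemize}
In each case $|1+e^w|\ge\frac1{10}(1+|e^w|)$. By \eqref{eq:Xi}, $|\Xi_k-(1+e^w)|\le3|d|^{-2}(1+|e^w|)$. Therefore
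\[
|\Xi_k|\ge\tfrac1{20}|e^w|=\tfrac1{20}|d|^{2(M-1-k)}\,|e^{-\rho Y}|,
\]
and \eqref{eq:Y} completes the proof.
\end{proof}

\subsection{Finite-dimensional output feedback}

We now fix $\Gamma$, and set $\Lambda=C_3N_-\tau$ with a large constant $C_3$. Since $N_+\le MN_-$, \eqref{eq:tau} allows us to assume that $\Lambda\ge R$ and $1/\epsilon\le e^\Lambda$. The following lemma is a standard root-exponential approximation estimate (compare \cite{GT}). We prove it in order to track the parameters.

\begin{lem}\label{lem:approx}
Let $h$ be real and holomorphic near $\mathcal S$, with $|h|\le e^\Lambda/(1+|s|)$ on $\mathcal S$. If $C_3$ is large, there is a real strictly proper rational function $\tilde h$ of degree at most $C\Lambda^2/\epsilon$, without poles in $\Cpb$, such that $|h-\tilde h|\le e^{-\Lambda}$ on $\Cpb$.
\end{lem}

\begin{proof}
For $s\in\Cpb$, write $h(s)$ as the Cauchy integral over $\partial\mathcal S$. For $\zeta\in\partial\mathcal S$ we have $|\zeta-s|\ge|\Re\zeta|=\varphi(|\Im\zeta|)$. So the part $|\Im\zeta|\ge e^{4\Lambda}$ contributes at most $Ce^{-3\Lambda}/\epsilon\le Ce^{-2\Lambda}$. Cut the rest into arcs, each containing a point $\zeta_i$ and having length at most $|\Re\zeta_i|/2$. This takes at most $C\int_0^{e^{4\Lambda}}\mathrm dt/\varphi(t)\le C\Lambda/\epsilon$ arcs. On each arc, truncate the series
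\[
\frac1{s-\zeta}=\sum_{j\ge0}\frac{(\zeta-\zeta_i)^j}{(s-\zeta_i)^{j+1}}
\]
after $J=\lceil10\Lambda\rceil$ terms. The error is at most $2^{-J}e^\Lambda$ per arc, so the total error is at most $e^{-\Lambda}$. Averaging the resulting rational function $h_1(s)$ with $\overline{h_1(\bar s)}$ makes it real.
\end{proof}

\begin{thm}\label{thm:upper}
Under Assumption~\ref{as:mp}, the lengths \eqref{eq:set} are all stabilized by one controller with $D_c=0$ and dimension
\[
n\le C^{3^M}N_-^2\,N_+^{3^{M-2}}\log N_+ .
\]
\end{thm}

\begin{proof}
Define
\begin{equation}\label{eq:beta1}
\beta_1=\prod_{d(\zeta)=0,\ \zeta\ge0}\Big(\frac{s-\zeta}{s+3s_0}\Big)^{N_-},\qquad Q=\frac X{\beta_1},\qquad P=\frac{1-X}\rho .
\end{equation}
The function $Q$ is holomorphic near $\mathcal S_0$, since $d^{N_-}$ divides $X$. So is $P$: for $|s|\le R$ we have $|\rho|\ge\frac12$, and for $|s|\ge R$, by \eqref{eq:Y},
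\[
P=\frac1{1-1/D}\cdot\frac{1-e^{-\rho Y}}\rho,\qquad|P|\le2|Y|e^{2|Y|}\le e^{C\tau}/|s| .
\]
On $\mathcal S_0\cap\{s_0\le|s|\le R\}$ we have $|X|\le e^{C\sqrt R}$. For $|s|\ge s_0$ we have $|1/\beta_1-1|\le e^{CN_-}/|s|$, and $Q=(1-\rho P)/\beta_1$. Using the maximum principle in $|s|\le s_0$, we obtain, for large $C_3$,
\[
|P|+|Q-1|\le e^\Lambda/(1+|s|)\qquad\text{on }\mathcal S .
\]
Lemma~\ref{lem:approx} gives real rational functions $\tilde P$ and $\tilde Q$ within $e^{-\Lambda}$ of $P$ and $Q$ on $\Cpb$, with $\tilde P(\infty)=0$ and $\tilde Q(\infty)=1$. Set
\[
\tilde\Xi_k=\rho\tilde P+d^{2(M-1-k)}\beta_1\tilde Q .
\]
On $\Cpb$ we have $|\rho|\le2$ and $|\beta_1|\le1$, so $|\tilde\Xi_k-\Xi_k|\le2e^{-\Lambda}(1+|d|^{2(M-1-k)})$. By Lemma~\ref{lem:margin}, no $\tilde\Xi_k$ vanishes in $\Cpb$ if $C_3$ is large.

The function $d^{N_-}/\beta_1$ has neither zeros nor poles in $\Cpb$. By Assumption~\ref{as:mp}, the proper rational function $F/\beta_1=\rho d^{N_-}/(\beta_1m)$ has no pole there. We can therefore write
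\[
\tilde Q=q/\varpi,\qquad F\tilde P/\beta_1=p/\varpi,
\]
with real polynomials $p,q,\varpi$, where $\varpi$ is monic and has no zero in $\Cpb$. Then $q$ is monic and $\deg p<\deg q=\deg\varpi$. For $0\le k\le M-1$,
\[
qd^{N_+-2k}+pm=\varpi\,\frac{d^{N_-}}{\beta_1}\,\tilde\Xi_k
\]
has no zero in $\Cpb$. Realize the transfer function $-(-1)^{N_-}(p/q)(\cdot+\delta)$ in companion form. By Lemma~\ref{lem:spec}, this controller stabilizes all the lengths \eqref{eq:set}.

Taking for $\varpi$ the least common denominator, the dimension is at most
\[
C\Lambda^2/\epsilon+\deg F+\deg\beta_1\le CN_-^2T\log T .
\]
By \eqref{eq:tau}, $T\le(CN_+)^{3^{M-2}}$, and the bound follows.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} prove \eqref{eq:main}. Every finite set of integers $N\ge2$ of one parity is contained in a set of the form \eqref{eq:set}. With Theorem~\ref{thm:parity}, this gives the following criterion.

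\begin{cor}
Under Assumption~\ref{as:mp}, a set of lengths $N\ge2$ can be stabilized by one controller if and only if it is finite and its elements have the same parity.
\end{cor}

\begin{rem}\label{rem:known}
For comparison, under Assumption~\ref{as:mp} modal truncation stabilizes one known length $N\ge2$ with dimension at most $CN$. Set $P_N=m/d^N$, and define $\beta_1$ by \eqref{eq:beta1} with $N_-=N$. Both $\beta_1$ and the interpolant below are viewed as polynomials in $1/(s+3s_0)$. Let $K$ be the Hermite interpolant of $1/(\beta_1P_N)$ at the zeros of $\beta_1$. Hermite's integral formula on fixed small circles gives $|K|\le C^N$ on $\Cpb$.

The function $P_N$ tends to $0$ on the circles $|s|=(k+\frac12)^2\pi^2$, so it is the sum of its principal parts. For large $k$ it is bounded by $(C/k)^N$ on $|s-b+k^2\pi^2|=k$. Hence, for large $\kappa$, the sum $\Pi$ of the principal parts with $k\le\kappa$ satisfies $|P_N-\Pi|\le(C/\kappa)^N$ on $\Cpb$. The rational function $Q=1/\beta_1-\Pi K$ has no pole in $\Cpb$ and equals $1$ at infinity. For a large $\kappa$ independent of $N$, the function $\beta_1(Q+P_NK)=1+\beta_1K(P_N-\Pi)$ has no zero in $\Cpb$. As in the proof above, $p/q=K/Q$ gives the controller.
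\end{rem}

\section{Conclusion}\label{sec:conc}

With a minimum phase measurement, the stabilization result of \cite{LPT} for identical heat equations extends to any finite set of lengths $N\ge2$ of one parity. No linear time-invariant controller of finite dimension handles an infinite set or both parities. For consecutive lengths of one parity, \eqref{eq:main} gives the dimension that this requires. We have not settled the logarithmic factors in \eqref{eq:main}, the least dimension for sets of lengths with larger gaps, or the borderline case in which $m$ vanishes on the imaginary axis but not in $\Cp$. Cascades with distinct reaction coefficients also remain to be studied.

\end{document}
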